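# A cube-root barrier for quantile-based estimation of multiclass conditional probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Wang (2012) estimate multiclass conditional probabilities by adding uniform noise to the labels, fitting conditional quantiles, and recording where the fits cross the half-integers. This paper asks whether that estimator benefits from smoothness of the probabilities. The true quantile functions have kinks exactly at these crossings, and smoothing is shown to displace the crossings in proportion to the bandwidth. With local polynomials of any positive degree, the $L_1$ risk is at least of order $n^{-1/(2+d)}$ for every positive, nonconstant, smooth probability function of $d$ covariates. Kernel quantile regression on a circle has the same first-order bias. With a Gaussian kernel and a polynomially decaying penalty, its risk under a linear logistic model is at least of order $\log\log n/\log n$. The barrier can be removed by using logistic noise, under which $K-1$ quantile fits recover $K$ probabilities without discretization and at the optimal nonparametric rate.

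## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of a covariate $X\in\mathbb R^d$ and a label $Y\in\{1,\ldots,K\}$. The goal of soft classification is to estimate $p_k(x)=P(Y=k\mid X=x)$. If $p=(p_1,\ldots,p_K)$ has smoothness $\beta$, the optimal pointwise rate is $n^{-\beta/(2\beta+d)}$ (Stone, 1980). A model-free method built on a sufficiently flexible smoother is therefore expected to improve as $\beta$ grows.

Several methods obtain probabilities by inverting a family of fits. Wang, Shen and Liu (2008) bracket a binary probability with weighted classifiers. Volgushev (2013) inverts a quantile process in a binary response model with linear latent quantiles. Xu and Wang (2012) handle any number of classes by combining the jittering of Machado and Santos Silva (2005) with nonparametric quantile regression. They allow any quantile smoother, implement the kernel method of Li, Liu and Zhu (2007), and prove an upper bound on the $L_1$ error.

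The surrounding theory suggests that such a method should exploit smoothness. Local polynomial quantile regression is rate optimal for smooth quantile functions (Chaudhuri, 1991; Guerre and Sabbah, 2012). Inverting a fitted quantile process works well when the conditional density is smooth (Chao, Volgushev and Cheng, 2017). Jittering also preserves optimal rates in kernel density estimation (Nagler, 2018). However, the density of a uniformly jittered label has jumps. Machado and Santos Silva (2005) impose conditions under which the target quantile almost surely avoids them, whereas a class probability is read off exactly where the quantile meets one.

This paper determines the effect of those jumps. For local polynomials of every positive degree, the error has exact order $h+(nh^d)^{-1/2}$ at bandwidth $h$, even if $p$ is analytic. A bias of order $h$ is also established for the kernel method with a circular design. Neither result follows from bounds on approximation error, such as those of Smale and Zhou (2003), because the estimator uses only level sets of the fits. A smooth function can have the same level set as a nonsmooth one, so it has to be shown that the level set moves. This is done by counting zeros for local polynomials, and by an energy identity for the kernel method.

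Section 2 describes the estimator and a modification of it. Section 3 states the results and works out an example, and Section 4 summarizes. All proofs are in the appendix.

## 2 Multiclass probability estimation via jittered quantiles

### 2.1 The estimator and its kinks

Let $\tilde Y=Y+\epsilon$, with $\epsilon$ independent of $(X,Y)$ and uniform on $(-1/2,1/2)$. Write $F(\cdot\mid x)$ for the conditional distribution function of $\tilde Y$, $f^*_\tau(x)$ for its $\tau$-th quantile, and $P_k=p_1+\cdots+p_k$. Given fits $\hat f_{\tau_j}$ at $\tau_j=j/m$, with $\hat f_0=1/2$ and $\hat f_1=K+1/2$, the estimator of Xu and Wang (2012) is
$$
\hat P_k(x)=\max\{\tau_j:\hat f_{\tau_j}(x)\le k+1/2\},\qquad \hat p_k=\hat P_k-\hat P_{k-1}. \tag{1}
$$
Its error is $\|\hat p-p\|_1=\sum_k\int|\hat p_k-p_k|\,dP_X$. Since $\hat P_K=1$, this is at least $\|\hat P_k-P_k\|_1$ for each $k$.

For $1\le k<K$ and $|t|\le1$,
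$$
F(k+1/2+t\mid x)=P_k(x)+p_k(x)\min(t,0)+p_{k+1}(x)\max(t,0). \tag{2}
$$
Call $x$ a *kink point for $k$* if $\nabla P_k(x)\ne0$ and $p_k(x)\ne p_{k+1}(x)$. At such a point and at level $\tau=P_k(x)$, the gradient of $f_\tau^*$ switches between $-\nabla P_k/p_k$ and $-\nabla P_k/p_{k+1}$. No numbering of the classes avoids kink points.

**Lemma 1.** *If $p$ is continuously differentiable and nonconstant on a connected open set, then for some $k$ the kink points form a nonempty open set.*

### 2.2 Two quantile regression methods

Let $\rho_\tau(t)=t\{\tau-I(t<0)\}$, and let $\Pi_r$ be the polynomials on $\mathbb R^d$ of degree at most $r$. Let $W$ be the density proportional to $(1-|z|^2)^\gamma I(|z|<1)$ for some $\gamma\ge0$. This includes the uniform, Epanechnikov and biweight kernels. With $Z_i=(X_i-x)/h$, the local polynomial fit is
$$
\hat f_\tau(x)=\hat q_\tau(0),\qquad \hat q_\tau\in\operatorname*{argmin}_{q\in\Pi_r}\sum_iW(Z_i)\rho_\tau\{\tilde Y_i-q(Z_i)\}. \tag{3}
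$$
For a reproducing kernel Hilbert space $\mathcal H$, the kernel fit is
$$
\hat f_\tau=\operatorname*{argmin}_{f\in\mathcal H}\ \frac1n\sum_i\rho_\tau\{\tilde Y_i-f(X_i)\}+\frac\lambda2\|f\|_{\mathcal H}^2. \tag{4}
$$
This is the implementation of Xu and Wang (2012), with their $\lambda$ divided by $n$.

### 2.3 Estimation via logistic jittering

Now let $\epsilon$ be standard logistic instead. For class probabilities $q$, the jittered label has distribution function $F_q(t)=\sum_kq_k/(1+e^{k-t})$. Fit its conditional quantiles at the $K-1$ levels $j/K$, and set
$$
\check p(x)\in\operatorname*{argmin}_{q}\sum_{j=1}^{K-1}\big\{F_q(\hat f_{j/K}(x))-j/K\big\}^2, \tag{5}
$$
where $q$ ranges over the probability simplex. This is a convex quadratic program, and there is no grid to refine.

## 3 Statistical learning theory

Throughout, $K$ and $p$ are fixed, and $h$, $\lambda$ and $m$ are nonrandom sequences.

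### 3.1 Asymptotic theory for local polynomials

*Assumption 1.* $X$ has a positive continuous density $\pi$ on a connected open set $\mathcal X$, and every $p_k$ is positive and continuously differentiable there. Also $h\to0$ and $nh^d\to\infty$.

Put $\sigma_n=(nh^d)^{-1/2}$ and $\delta_n=h+\sigma_n$.

**Theorem 1.** *Suppose Assumption 1 holds, $r\ge1$ and $m\delta_n\to\infty$. Let $\hat P_k$ be given by (1) and (3), with $1\le k<K$ and $x\in\mathcal X$.*

*(i) $\hat P_k(x)-P_k(x)=O_p(\delta_n)$.*

*(ii) If $x$ is a kink point for $k$, then*
$$
\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ P\big(|\hat P_k(x)-P_k(x)|\le\eta\delta_n\big)=0 .
$$

*(iii) If $r=1$ and $nh^{d+2}\to\infty$, then, with $\nu=\int|z_1|W(z)\,dz$,*
$$
\frac{\hat P_k(x)-P_k(x)}h\ \xrightarrow{\,p\,}\ \nu\,|\nabla P_k(x)|\,\frac{p_{k+1}(x)-p_k(x)}{p_{k+1}(x)+p_k(x)} .
$$

**Corollary 1.** *Suppose Assumption 1 holds, $r\ge1$ and $p$ is nonconstant. For every sequence $m$, there is $c>0$ such that, for large $n$,*
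$$
E\|\hat p-p\|_1\ge c\,\delta_n\ge c\,n^{-1/(2+d)} .
$$

The bound holds for each individual $p$. By part (i), the rate $n^{-1/(2+d)}$ is attained pointwise. Part (iii) shows that probability is transferred from the more likely of two consecutively numbered classes to the less likely one. The leading bias thus depends on the arbitrary numbering.

The condition $r\ge1$ is needed. For $r=0$, $\hat P_k$ is a rounded Nadaraya–Watson estimator, which attains $n^{-2/(4+d)}$ pointwise for smooth $p$ and $\pi$. Passing from local constant to local linear quantile regression therefore makes the rate worse, and no higher degree restores it.

### 3.2 Asymptotic theory for the kernel method

*Assumption 2.* $X$ is uniform on the circle $\mathbb R/2\pi\mathbb Z$. The kernel is $\sum_{j\in\mathbb Z}\mu_{|j|}e^{ij(x-x')}$, where $\mu_j>0$ and $j^\alpha\mu_j$ is eventually nonincreasing for some $\alpha>1$. Also $\lambda\to0$.

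This covers periodic splines of every order and the Gaussian kernel. Define the equivalent bandwidth by $1/h=\max\{j:\mu_j\ge\lambda\}$, and put $\sigma_n=(nh)^{-1/2}$.

*Assumption 3.* Every $p_k$ is positive and twice continuously differentiable, $p_1$ is nonconstant, and $p_1<p_2$ at every minimizer of $p_1$.

For $K=2$, every smooth, positive, nonconstant $p$ satisfies Assumption 3 under at least one of the two numberings.

**Theorem 2.** *Suppose Assumptions 2 and 3 hold. Let $\hat p$ be given by (1) and (4), with any sequence $m$.*

*(i) If $nh^3\to\infty$, then $\liminf_n h^{-1}E\|\hat p-p\|_1>0$.*

*(ii) Suppose also that $p_1+p_2$ is constant, as it is when $K=2$, and that $p_1=p_2$ on some arc. If $nh^2\to\infty$, then for some $c>0$ and all large $n$,*
$$
E\|\hat p-p\|_1\ge c(h+\sigma_n)\ge c\,n^{-1/3}.
$$

The distributions in part (ii) include infinitely differentiable ones.

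### 3.3 Asymptotic theory for logistic jittering

Let $f^\circ_\tau(x)$ be the $\tau$-th quantile of $F_{p(x)}$. In the next theorem the $p_k$ may vanish.

**Theorem 3.** *(i) For a constant $C_K$ depending only on $K$, arbitrary fits and every $x$,*
$$
\sum_{k=1}^K|\check p_k(x)-p_k(x)|\le C_K\sum_{j=1}^{K-1}|\hat f_{j/K}(x)-f^\circ_{j/K}(x)| .
$$

*(ii) Suppose that near $x$ the design density is positive and continuous, and $p$ is Hölder smooth of order $\beta$. If (3) is used with $r\ge\lceil\beta\rceil-1$ and $h\asymp n^{-1/(2\beta+d)}$, then $\check p(x)-p(x)=O_p(n^{-\beta/(2\beta+d)})$.*

*(iii) Suppose Assumption 2 holds, $\mu_{j+1}/\mu_j\to0$, and $p$ is analytic. If (4) is used with $h\asymp(\log n)^{-2}$, then $\|\check p-p\|_1=O_p(n^{-1/2}\log n)$.*

### 3.4 A theoretic example

Let $X$ be uniform on the unit circle of $\mathbb R^2$, let $K=2$, and take the linear logistic model $p_1(x)=1/(1+e^{x_1})$. Assumption 3 holds. The Gaussian kernel $\exp(-a\|x-x'\|^2/2)$ with fixed $a>0$ has eigenvalues
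$$
\mu_j=e^{-a}\sum_{l\ge0}\frac{(a/2)^{2l+j}}{l!\,(l+j)!}\asymp\frac{(a/2)^j}{j!}.
$$
Hence Assumption 2 holds, and $1/h\sim\log(1/\lambda)/\log\log(1/\lambda)$. If $\lambda\to0$ no faster than some power of $1/n$, Theorem 2(i) gives
$$
E\|\hat p-p\|_1\ge c\,\frac{\log\log n}{\log n}.
$$
Even for much smaller $\lambda$, the risk is of larger order than $n^{-1/3}$ as long as $nh^3\to\infty$. With the same kernel, the estimator (5) needs one median regression and attains $n^{-1/2}\log n$.

## 4 Summary

Uniform jittering places a kink wherever the quantile curve is inverted, and the resulting bias is of first order in the bandwidth. Logistic jittering removes both this bias and the discretization error.

The local polynomial lower bound covers every dimension and the full range of bandwidths in Assumption 1. The kernel lower bound is narrower. It concerns a circular design, needs an extra condition on $p$ when $h=O(n^{-1/3})$, and makes no claim when $h=O(n^{-1/2})$. Data-driven tuning is not treated. The growth of $C_K$ is not controlled either, so Theorem 3 is a statement about a fixed number of classes.

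## Appendix: technical proofs

The positive constants $c$ and $C$ may change between occurrences. If $P_k$ is continuously differentiable and nonconstant, the law of $P_k(X)$ dominates a multiple of Lebesgue measure on some interval. Since $\hat P_k$ takes values in the grid,
$$
\|\hat p-p\|_1\ge c/m . \tag{6}
$$

**Proof of Lemma 1.** Choose a point where $\mathcal K=\{k:\nabla P_k\ne0\}$ has maximal size. Then $\mathcal K$ is nonempty and constant on a ball around that point. Suppose $p_k=p_{k+1}$ on this ball for all $k\in\mathcal K$. Take $k\in\mathcal K$, and let $a<k<b$ be the nearest indices in $\{0,\ldots,K\}\setminus\mathcal K$. Then $P_k=P_a+(k-a)(P_b-P_a)/(b-a)$ has zero gradient, a contradiction. So a kink point exists, and the defining conditions are open. $\square$

Give $\Pi_r$ the inner product $\langle f,g\rangle=\int Wfg$. For $a,b>0$, put $\phi(t)=a\min(t,0)+b\max(t,0)$, and let $\mathcal Tu$ be the orthogonal projection of $\phi(u)$ on $\Pi_r$. The map $\mathcal T:\Pi_r\to\Pi_r$ is Lipschitz and positively homogeneous, and
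$$
\langle\mathcal Tu-\mathcal Tv,u-v\rangle\ge\min(a,b)\|u-v\|^2 .
$$
It is therefore a bijection with a Lipschitz inverse.

**Lemma 2.** *If $r\ge1$, $a\ne b$ and $\ell$ is a nonzero linear form, then $(\mathcal T^{-1}\ell)(0)\ne0$.*

**Proof of Lemma 2.** By rotation and scaling, take $\ell(z)=z_1$. Under the density $W$, the vector $(z_2,\ldots,z_d)/\sqrt{1-z_1^2}$ is symmetric and independent of $z_1$. So the conditional expectation of any $q\in\Pi_r$ given $z_1$ is a polynomial in $z_1$ of degree at most $r$. The solution of the univariate problem, weighted by the marginal of $W$, thus solves the multivariate problem. It suffices to treat $d=1$.

Let $u=\mathcal T^{-1}\ell$, and suppose $u(z)=zv(z)$ with $\deg v\le r-1$. The function $\phi(u(z))-z$ is orthogonal to $\Pi_r$ and has the sign of
$$
e(z)=\begin{cases}z\{v(z)-1/a\},&z<0,\\ z\{v(z)-1/b\},&z>0.\end{cases}
$$
If $v$ is constant, then $e$ or $ze$ is of one sign and not identically zero, which contradicts orthogonality. Otherwise $e$ has finitely many zeros, and orthogonality forces at least $r+1$ sign changes in $(-1,1)$.

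Let $i$ of these lie left of $0$ and $j$ lie right of $0$. Then $i+j\ge r$ and $i,j\le r-1$, so $i,j\ge1$. Let $z_-<0<z_+$ be the ones nearest to $0$. Rolle's theorem gives $i+j-2$ zeros of $v'$ outside $[z_-,z_+]$. As $\deg v'\le r-2$, it follows that $i+j=r$, so $e$ must change sign at $0$. It also follows that $v$ is strictly monotone on $[z_-,z_+]$. But then $v(0)$ lies strictly between $1/a$ and $1/b$, so $e$ does not change sign at $0$. This is a contradiction. $\square$

**Proof of Theorem 1.** Define the score $\mathcal S_n(q,\tau)\in\Pi_r$ by
$$
\langle\mathcal S_n(q,\tau),g\rangle=\frac1{nh^d\pi(x)}\sum_iW(Z_i)\big[I\{\tilde Y_i\le q(Z_i)\}-\tau\big]g(Z_i).
$$
Its expectation $\mathcal S(q,\tau)$ satisfies
$$
\langle\mathcal S(q,\tau),g\rangle=\int W(z)\{F(q(z)\mid x+hz)-\tau\}\,g(z)\,\frac{\pi(x+hz)}{\pi(x)}\,dz .
$$
Almost surely no polynomial in $\Pi_r$ interpolates more than $\dim\Pi_r$ observations. Optimality therefore gives $\sup_\tau\|\mathcal S_n(\hat q_\tau,\tau)\|\le C\sigma_n^2$.

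The sets $\{y\le q(z)\}$ form a VC class, and the conditional density of $\tilde Y$ is bounded. By van der Vaart and Wellner (1996, Theorems 2.14.1 and 2.11.22),
$$
\sup_{q,\tau}\|(\mathcal S_n-\mathcal S)(q,\tau)\|=O_p(\sigma_n), \tag{7}
$$
and $(\mathcal S_n-\mathcal S)(q,\tau)=\xi_n+o_p(\sigma_n)$ uniformly on shrinking neighborhoods of $(k+1/2,P_k(x))$, where $\xi_n$ is the value at that point. By the central limit theorem, $\xi_n/\sigma_n$ converges in law to a nondegenerate Gaussian element $\xi$ of $\Pi_r$.

*Part (i).* Compare $\hat q_\tau$ with the constants $1/2$ and $K+1/2$, and use $\rho_\tau(t)\ge\min(\tau,1-\tau)|t|$. This gives
$$
\sum_iW(Z_i)|\tilde Y_i-\hat q_\tau(Z_i)|\le K\sum_iW(Z_i).
$$
By the uniform law of large numbers on the unit sphere of $\Pi_r$, $\sup_\tau\|\hat q_\tau\|\le C$ with probability tending to one.

Let $c_\tau=f_\tau^*(x)$. Pair the score with $\hat q_\tau-c_\tau$, and use (7) and $|F(t\mid x+hz)-F(t\mid x)|\le Ch$. Uniformly in $\tau\in(0,1)$,
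$$
\int W\{F(\hat q_\tau\mid x)-\tau\}(\hat q_\tau-c_\tau)\le O_p(\delta_n)\|\hat q_\tau-c_\tau\|, \tag{8}
$$
and the integrand is nonnegative. Let $\eta_0=\min_lp_l(x)/2$.

For $\tau\in[\eta_0,1-\eta_0]$, the left side of (8) is at least $c\|\hat q_\tau-c_\tau\|^2$. Thus $\|\hat q_\tau-c_\tau\|=O_p(\delta_n)$ uniformly on this interval.

For $\tau>1-\eta_0$, one has $c_\tau\ge K$. If $\hat q_\tau(0)\le K-1/2$, then $\hat q_\tau\le K-1/4$ on a fixed ball, so the left side of (8) is bounded away from zero. With probability tending to one, this happens for no such $\tau$.

Since $c_\tau$ increases with slope at least one and equals $k+1/2$ at $\tau=P_k(x)$, part (i) follows.

*Part (ii).* Take $a=p_k(x)$, $b=p_{k+1}(x)$ and $\ell(z)=\nabla P_k(x)\cdot z$. For $\tau=P_k(x)+t$, put $u_t=\hat q_\tau-k-1/2$. For each fixed $M$, uniformly in $|t|\le M\delta_n$, one has $u_t=O_p(\delta_n)$. By (2), the score equation then becomes
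$$
\mathcal Tu_t=t-h\ell-\xi_n+o_p(\delta_n).
$$
Hence $u_t(0)=\Gamma_n(t)+o_p(\delta_n)$, where $\Gamma_n(t)=\{\mathcal T^{-1}(t-h\ell-\xi_n)\}(0)$ has a fixed Lipschitz constant. Put $\hat t=\hat P_k(x)-P_k(x)$. By (1), $u_{\hat t}(0)\le0<u_{\hat t+1/m}(0)$. Consequently
$$
\Gamma_n(\hat t)=o_p(\delta_n),\qquad|\Gamma_n(0)|\le C|\hat t|+o_p(\delta_n). \tag{9}
$$

Along any subsequence with $h/\delta_n\to s\in[0,1]$, the ratio $\Gamma_n(0)/\delta_n$ converges in law to
$$
V=\big[\mathcal T^{-1}\{-s\ell-(1-s)\xi\}\big](0).
$$
If $s=1$, then $V\ne0$ by Lemma 2. If $s<1$, the argument of $\mathcal T^{-1}$ has a density, while the image of the hyperplane $\{u:u(0)=0\}$ under the Lipschitz map $\mathcal T$ is a null set. So $P(V=0)=0$ in both cases, and (9) proves part (ii).

*Part (iii).* Here $\xi_n=o_p(h)$. By (9), $\hat t-h\ell=\mathcal T(w\cdot z)+o_p(h)$ for a random vector $w$. By symmetry of $W$,
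$$
\mathcal T(w\cdot z)=\tfrac12(a+b)\,w\cdot z+\tfrac12(b-a)\nu|w| .
$$
Matching the linear and constant terms gives the limit. $\square$

**Proof of Corollary 1.** It suffices to consider subsequences on which $m\delta_n$ is bounded or tends to infinity. In the first case use (6). In the second, Theorem 1(ii) gives $\liminf E|\hat P_k(x)-P_k(x)|/\delta_n>0$ at every kink point, and Lemma 1 and Fatou's lemma apply. Finally, $\max(h,\sigma_n)\ge n^{-1/(2+d)}$. $\square$

For the kernel method, integrals are taken against the uniform probability measure on the circle, and $|B|$ is the measure of a set $B$. Write $g_j$ for the Fourier coefficients of $g$. Put
$$
\Lambda_j=\lambda/\mu_{|j|},\qquad s_j=(1+\Lambda_j)^{-1},\qquad (Sg)_j=s_jg_j,
$$
$$
\|g\|_\Lambda^2=\sum_j\Lambda_j|g_j|^2,\qquad\|g\|_*^2=\|g\|_2^2+\|g\|_\Lambda^2 .
$$
Assumption 2 gives $\Lambda_j\le C\{(1+|j|)h\}^\alpha$ for $|j|\le1/h$, and $\Lambda_j\ge\max\{1,c(|j|h)^\alpha\}$ for $|j|>1/h$. Therefore
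$$
\sum_js_j\asymp\sum_js_j^2\asymp\frac1h,\qquad\sum_j\frac{1-s_j}{1+j^2}\le Ch,\qquad\Lambda_j=o(h)\ \text{ for fixed }j. \tag{10}
$$
The population fit $\bar f$ at level $\tau$ is characterized by
$$
\int\{F(\bar f(x)\mid x)-\tau\}\,g(x)+\langle\bar f,g\rangle_\Lambda=0\quad\text{for all }g\in\mathcal H. \tag{11}
$$

Let $\kappa=\min_{k,x}p_k(x)$. By Assumption 3 and Sard's theorem, there is a nondegenerate compact interval $\mathcal I$ of regular values of $p_1$, slightly above $\min p_1$, such that for every $\tau\in\mathcal I$:

- $\tau<\min(p_1+p_2)$;
- the set $\{p_1=\tau\}$ consists of $M\ge2$ distinct points $x_l$, which depend continuously on $\tau$;
- $p_1<p_2$ at these points.

**Lemma 3.** *Under Assumptions 2 and 3, for small $\lambda$ and uniformly in $\tau\in\mathcal I$,*
$$
\|\bar f-f_\tau^*\|_\infty\le Ch,\qquad\big|\{x:p_1(x)<\tau,\ \bar f(x)\le3/2-ch\}\big|\ge ch .
$$

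**Proof of Lemma 3.** Write $f^*=f_\tau^*$. Its range lies in a fixed compact subset of $(1/2,5/2)$. Replace $F$ by formula (2) with $k=1$, extended to all real $t$. Then (11) is the optimality condition of a strongly convex problem and has a unique solution $\bar f$. Once the first bound is proved, this solution also solves the original equation.

Let $t_-=\max(-t,0)$, and define
$$
z=\tau-p_1,\quad u=F(\bar f\mid\cdot)-\tau,\quad y=z+u,\quad D=1/p_1-1/p_2,\quad w=\bar f-f^* .
$$
Then
$$
f^*=3/2+z/p_2-Dz_-,\qquad\bar f=3/2+y/p_2-Dy_- .
$$
Equation (11) reads $u_j=-\Lambda_j\bar f_j$. As $\mu_j=O(1/j)$, the function $\bar f$ has a square integrable derivative, and hence so does $u$.

Put $\chi=I(y\le0)-I(z\le0)$ and $\zeta=y_--z_-$. Let $A=p_1$ on $\{y\le0\}$ and $A=p_2$ elsewhere. Almost everywhere,
$$
\zeta'=-u'I(y\le0)-z'\chi,\qquad w'=u'/A+Dz'\chi+O(|u|). \tag{12}
$$
Also $|z|\le|u|$ wherever $\chi\ne0$. Since $|\{|z|\le t\}|\le Ct$, this gives $\|\chi\|_2^2\le C\|u\|_\infty$.

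The second derivative of $f^*$ is a bounded function plus point masses at the $x_l$. Thus $j^2f_j^*=\sum_lJ_le^{-ijx_l}+b_j$, where $c\le|J_l|\le C$ and $\sum|b_j|^2\le C$. By invertibility of the Vandermonde matrix, the sum of $|\sum_lJ_le^{-ijx_l}|^2$ over any $M$ consecutive values of $j$ is at least $c$. Consequently
$$
|f_j^*|\le\frac C{1+j^2},\qquad\sum_{|j|>1/h}j^2|f_j^*|^2\ge ch. \tag{13}
$$

*Step 1: upper bounds.* Equation (11) is equivalent to $\bar f=S(\bar f-u)$, and so to each of
$$
w=-(1-S)f^*+S(w-u),\qquad u=-(1-S)(f^*+w-u). \tag{14}
$$
The slopes of $F$ lie in $[\kappa,1]$, so $|w-u|\le(1-\kappa)|w|$. The first equation, with (10) and (13), gives
$$
\|u\|_2\le\|w\|_2\le\kappa^{-1}\|(1-S)f^*\|_2\le Ch. \tag{15}
$$
By (12), $\|(w-u)'\|_2\le(1-\kappa)\|w'\|_2+C\|\chi\|_2+Ch$. Differentiating the first equation in (14) now yields
$$
\|w'\|_2+\|u'\|_2\le C(h+\|u\|_\infty)^{1/2}.
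$$
The second equation, with (10) and the Cauchy–Schwarz inequality, yields
$$
\|u\|_\infty\le Ch+Ch^{1/2}\{\|w-u\|_2+\|(w-u)'\|_2\}\le Ch+C(h\|u\|_\infty)^{1/2}.
$$
Hence $\|u\|_\infty\le Ch$ and $\|u'\|_2^2\le Ch$. Since $|w|\le|u|/\kappa$, the first assertion follows.

Moreover, $u_j=-\Lambda_j\bar f_j=o(h)$ for fixed $j$. Together with (15), this shows that
$$
\int ug=o(h)\quad\text{uniformly for }g\text{ in any compact subset of }L_2. \tag{16}
$$

*Step 2: an energy identity.* Define
$$
\mathcal E=\int u'^2/A+\sum_jj^2\Lambda_j|\bar f_j|^2 .
$$
By Parseval's identity the sum equals $-\int u'\bar f'$. With the Lipschitz function $\varphi=(z/p_2)'-D'z_-$, formula (12) gives
$$
\bar f'=u'/A+\varphi+Dz'I(y\le0)+O(|u|).
$$
Multiply by $u'$, substitute $u'I(y\le0)=-\zeta'-z'\chi$, and integrate by parts. The result is
$$
\mathcal E=\int Dz'^2\chi+\int u\varphi'-\int(Dz')'\zeta+O(h^{3/2}).
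$$
Here $|\zeta|\le|u|$, and $\zeta=-uI(z\le0)$ outside a set of measure $O(h)$. The functions $\varphi'$ and $(Dz')'I(z\le0)$ vary continuously in $L_2$ with $\tau\in\mathcal I$. So (16) gives
$$
\mathcal E=\int Dz'^2\chi+o(h). \tag{17}
$$

*Step 3: displacement of the crossing.* For $\eta\in(0,1)$, split $\{\chi\ne0\}$ into
$$
B_0=\{\chi=-1\},\quad B_1=\{z>0,\ -\eta h<y\le0\},\quad B_2=\{z>0,\ y\le-\eta h\}.
$$
The constants below do not depend on $\eta$. On these sets $|z|\le Ch$, so $D\ge c$ and $z'^2\ge c$. Also $D\le(1-\kappa)/p_1$.

Let $\tilde y$ be $y$ truncated to $[-\eta h,0]$. Integration by parts on the finitely many arcs of $\{z>0\}$ gives
$$
\int_{B_1}z'y'/p_1=\int_{\{z>0\}}(z'/p_1)\,\tilde y'=O(\eta h).
$$
Since $u'^2\ge z'^2-2z'y'$ and $A=p_1$ on $B_1$,
$$
c|B_1|\le\int_{B_1}z'^2/p_1\le\mathcal E+C\eta h .
$$
Substitution in (17) gives $\mathcal E\le-c|B_0|+(1-\kappa)(\mathcal E+C\eta h)+C|B_2|+o(h)$. Therefore
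$$
\mathcal E+\|\chi\|_2^2\le C(|B_2|+\eta h)+o(h).
$$
For $|j|>1/h$ one has $|f_j^*|^2\le2|w_j|^2+2\Lambda_j|\bar f_j|^2$. By (13) and (12),
$$
ch\le2\|w'\|_2^2+2\mathcal E\le C(\mathcal E+\|\chi\|_2^2+h^2)\le C(|B_2|+\eta h)+o(h).
$$
For a small fixed $\eta$, this forces $|B_2|\ge ch$. On $B_2$, $\bar f-3/2=y/p_1\le-\eta h$. $\square$

The next lemma passes from the population fit to the sample fit. Put
$$
\Psi_x(t)=F(\bar f(x)+t\mid x)-F(\bar f(x)\mid x),
$$
and let $A(x)$ be the left derivative of $\Psi_x$ at $0$.

**Lemma 4.** *Suppose Assumptions 2 and 3 hold and $nh^2\to\infty$. Let $\tau=\tau_n$ be such that the range of $\bar f$ lies in a fixed compact subset of $(1/2,K+1/2)$. There is a centered random function $v$ such that, uniformly in $x$, $Ev(x)^2\asymp\sigma_n^2$, $Ev(x)^4\le C\sigma_n^4$, and the standardized $v(x)$ is asymptotically normal. Put*
$$
\omega_n^2=E\int\{\Psi_x(v(x))-A(x)v(x)\}^2,\qquad b_n=\sigma_n^{3/2}+\sigma_n^2h^{-1/2}+\omega_n .
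$$
*If $\omega_n=o(\sigma_n)$, then $\|\hat f_\tau-\bar f-v\|_*=O_p(b_n)$.*

**Proof of Lemma 4.** Let $k_x$ represent evaluation at $x$ for the norm $\|\cdot\|_*$. By (10), $\|k_x\|_*^2\asymp\|k_x\|_2^2\asymp1/h$, so
$$
\|g\|_\infty\le Ch^{-1/2}\|g\|_* . \tag{18}
$$
Let $G_x$ represent evaluation at $x$ for the inner product $\int Afg+\langle f,g\rangle_\Lambda$. As $\kappa\le A\le1$, one has $\|G_x\|_*\le Ch^{-1/2}$ and $\|G_x\|_\infty\le C/h$. The identity $k_x=G_x-S\{(1-A)G_x\}$ also gives $\|G_x\|_2^2\ge c/h$.

Put $I_i=I\{\tilde Y_i\le\bar f(X_i)\}$, and define
$$
\xi(g)=\frac1n\sum_i(I_i-\tau)g(X_i)+\langle\bar f,g\rangle_\Lambda,\qquad v(x)=-\xi(G_x).
$$
By (11), $\xi$ is centered. Also $\int Avg+\langle v,g\rangle_\Lambda=-\xi(g)$, which gives $E\|v\|_*^2\le C\sigma_n^2$. Each $v(x)$ is a sum of independent centered terms bounded by $C\sigma_n^2$, and $\operatorname{Var}(I_i\mid X_i)\ge c$. The stated properties of $v(x)$ follow. Separating the $i$-th term also gives $E|v(X_i)|\le C\sigma_n$.

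Let $\mathcal G$ be generated by all the pairs $(X_i,I_i)$. Then $v$ is $\mathcal G$-measurable. Given $\mathcal G$, the $\tilde Y_i$ are independent with densities bounded by $C$. Define
$$
\ell_i(t)=\int_0^t\big[I\{\tilde Y_i\le\bar f(X_i)+s\}-I_i\big]ds,\qquad\tilde\ell_i(t)=E\{\ell_i(t)\mid\mathcal G\},\qquad\psi_i=\tilde\ell_i' .
$$
Each $\psi_i$ is $C$-Lipschitz, vanishes at $0$, and satisfies $E\{\psi_i(t)\mid X_i\}=\Psi_{X_i}(t)$. By the identity of Knight (1998), the objective $Q_n$ in (4) satisfies
$$
Q_n(\bar f+g)-Q_n(\bar f)=\frac1n\sum_i\ell_i(g(X_i))+\xi(g)+\tfrac12\|g\|_\Lambda^2 .
$$
It follows that
$$
Q_n(\bar f+v+g)-Q_n(\bar f+v)=\int_0^1\!\!\int\{\Psi_x(v+sg)-Av\}g\,ds+\tfrac12\|g\|_\Lambda^2+T_1+T_2, \tag{19}
$$
where
$$
T_1=\frac1n\sum_i\big[(\ell_i-\tilde\ell_i)\{(v+g)(X_i)\}-(\ell_i-\tilde\ell_i)\{v(X_i)\}\big],
$$
$$
T_2=\int_0^1\Big[\frac1n\sum_i\psi_i\{(v+sg)(X_i)\}\,g(X_i)-\int\Psi_x(v+sg)\,g\Big]ds .
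$$

Fix $R\ge1$, and consider $\|g\|_*=\varrho=Rb_n$. Note that $\varrho=o(\sigma_n)$. By (18), $v$ and $g$ are uniformly $o_p(1)$. So with probability tending to one, the first two terms in (19) sum to at least $\kappa\varrho^2/2-\varrho\,O_p(\omega_n)$.

The other terms are bounded by symmetrization and contraction. The contraction inequality states that applying 1-Lipschitz maps vanishing at zero to the coordinates at most doubles an expected Rademacher supremum (Ledoux and Talagrand, 1991, Theorem 4.12).

For $T_1$, condition on $\mathcal G$. The 1-Lipschitz function $\ell_i$ vanishes on the relevant range unless
$$
|\tilde Y_i-\bar f(X_i)|\le|v(X_i)|+C\varrho h^{-1/2}.
$$
Let $D_i$ indicate this event, so that $ED_i\le C(\sigma_n+\varrho h^{-1/2})$. With Rademacher signs $\varepsilon_i$,
$$
E\sup_g|T_1|\le\frac{C\varrho}nE\Big\|\sum_i\varepsilon_iD_ik_{X_i}\Big\|_*\le C\varrho\sigma_n(\sigma_n+\varrho h^{-1/2})^{1/2}\le C\sqrt R\,\varrho\,b_n .
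$$

For $T_2$, let $f$ and $\tilde g$ range over the ball $\|\cdot\|_*\le B\sigma_n$, on which functions are bounded by $CB\sigma_nh^{-1/2}$. Write $4\psi_i(f)\tilde g=\{\psi_i(f)+\tilde g\}^2-\{\psi_i(f)-\tilde g\}^2$ and apply contraction twice. This gives
$$
E\sup_{f,\tilde g}\Big|\frac1n\sum_i\psi_i(f(X_i))\,\tilde g(X_i)-\int\Psi_x(f)\,\tilde g\Big|\le CB^2\sigma_n^3h^{-1/2}.
$$
Since $\|v\|_*=O_p(\sigma_n)$, linearity in $\tilde g$ yields $\sup_g|T_2|=\varrho\,O_p(b_n)$, with constants independent of $R$.

Thus (19) is at least $\varrho b_n\{\kappa R/2-\sqrt R\,O_p(1)\}$ on the sphere $\|g\|_*=\varrho$. For large $R$, it is positive there with limiting probability arbitrarily close to one. Convexity then places $\hat f_\tau-\bar f-v$ inside the sphere. $\square$

**Proof of Theorem 2.** *Part (i).* Here $\sigma_n=o(h)$. Let $\tau_n\in\mathcal I$ be arbitrary, and put $z=\tau_n-p_1$. By Lemma 3, the distance from $\bar f(x)$ to the nearest half-integer is at least $c|z(x)|-Ch$. The difference $\Psi_x(t)-A(x)t$ vanishes when $|t|$ is below that distance, and its size never exceeds $|t|$. Use the second moment of $v$ where $|z|\le C'h$, for a large constant $C'$, and the fourth moment elsewhere. This gives
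$$
\omega_n^2\le C\sigma_n^2h+C\sigma_n^4\int_{\{|z|>C'h\}}z^{-2}\le C(\sigma_n^2h+\sigma_n^4/h).
$$
Hence $\omega_n=o(\sigma_n)$ and $b_n=o(h^{3/2})$. By Lemma 4 and (18), $\hat f_\tau(x)-\bar f(x)=o_p(h)$ along every sequence of levels in $\mathcal I$ and points $x$. So for large $n$ and all $\tau\in\mathcal I$, $P\{\hat f_\tau(x)\le3/2\}\ge1/2$ throughout the set in Lemma 3.

By (1),
$$
|\hat P_1(x)-P_1(x)|\ge\frac1m\Big[\#\{j:\tau_j>p_1(x),\ \hat f_{\tau_j}(x)\le3/2\}-1\Big].
$$
Integrating and keeping only the levels in $\mathcal I$ gives $E\|\hat p-p\|_1\ge ch-C/m$. Combined with (6), this proves part (i).

*Part (ii).* By part (i) and passage to subsequences, assume $h\le C\sigma_n$. By (6), assume also $1/m\le\sigma_n$. Write $p_1+p_2=2\theta$, and choose a grid level $\tau\in[\theta+\sigma_n,\theta+2\sigma_n]$. With $z=\theta-p_1$,
$$
f_\theta^*=3/2+z/(\theta+|z|).
$$
This function takes values in $(1,2)$ and has a Lipschitz derivative, so $\|(1-S)f_\theta^*\|_\infty\le Ch$ by (10). Also $\|f_\tau^*-f_\theta^*\|_\infty\le C\sigma_n$.

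Extend $F$ as in the proof of Lemma 3. The argument for (15) gives $\|u\|_2+\|\bar f-f_\theta^*\|_2\le C\sigma_n$. From
$$
\bar f-f_\theta^*=-(1-S)f_\theta^*+S(\bar f-f_\theta^*-u)
$$
it follows that $\|\bar f-f_\theta^*\|_\infty\le C(h+\sigma_nh^{-1/2})\to0$. Hence $\bar f$ solves the original equation (11).

The jump of the conditional density at $3/2$ has size $2|z|\le2|\bar f-3/2|+o(1)$. Therefore $|\Psi_x(t)-A(x)t|\le Ct^2+o(1)|t|$, and so $\omega_n=o(\sigma_n)$. Lemma 4 gives $\|\hat f_\tau-\bar f-v\|_2=o_p(\sigma_n)$.

Let $\mathcal A$ be an arc on which $p_1=\theta$. By Chebyshev's inequality, $\bar f\le3/2+C'\sigma_n$ on at least half of $\mathcal A$, for some constant $C'$. By asymptotic normality, $P\{v(x)\le-(C'+1)\sigma_n\}\ge c$. Thus
$$
\int_{\mathcal A}P\{\hat f_\tau(x)\le3/2\}\ge c-o(1).
$$
On this event $\hat P_1(x)-P_1(x)\ge\tau-\theta\ge\sigma_n$, which proves part (ii). $\square$

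**Proof of Theorem 3.** *Part (i).* Let $t_j(q)$ be the $(j/K)$-th quantile of $F_q$. By the implicit function theorem, $t_j$ is analytic on a neighborhood of the closed simplex. For $a\ne0$ with $\sum a_k=0$, and $s=e^t$,
$$
F_a(t)=sR(s)\Big/\prod_k(s+e^k),
$$
where $R$ is a nonzero polynomial of degree at most $K-2$. This is the classical zero count for the Cauchy kernel (Karlin, 1968). So the linear map $a\mapsto(F_a(t_j(q)))_{j<K}$ is injective on $\{\sum a_k=0\}$. By compactness it is bounded below uniformly in $q$.

Fix $x$, and let $t$ and $\hat t$ be the vectors of true and fitted quantiles. Every $F_q$ with $q$ in the simplex is $1/4$-Lipschitz. By (5), in Euclidean norm,
$$
|F_{\check p}(t)-F_p(t)|\le\tfrac14|\hat t-t|+|F_{\check p}(\hat t)-F_p(t)|\le\tfrac14|\hat t-t|+|F_p(\hat t)-F_p(t)|\le\tfrac12|\hat t-t| .
$$
Taking $a=\check p(x)-p(x)$ proves part (i). It remains to estimate $f^\circ=t_j\circ p$, which is as smooth as $p$. The conditional density of $\tilde Y$ is bounded, and is bounded away from zero on compact sets.

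*Part (ii).* Let $q_0\in\Pi_r$ be the Taylor polynomial of $z\mapsto f^\circ(x+hz)$, whose error on the unit ball is $O(h^\beta)$. For $\|g\|=R(h^\beta+\sigma_n)$, the bound (7) gives
$$
\langle\mathcal S_n(q_0+g,\tau),g\rangle\ge c\|g\|^2-\|g\|\,O_p(h^\beta+\sigma_n).
$$
Since $\mathcal S_n$ is a subgradient of the rescaled convex objective (3), $\|\hat q_\tau-q_0\|=O_p(h^\beta+\sigma_n)$.

*Part (iii).* The Fourier coefficients of $f^\circ$ decay geometrically, and $\Lambda_l\le Ce^{-c/h}$ for $|l|\le1/(2h)$. So $f_0=Sf^\circ$ satisfies
$$
\|f_0-f^\circ\|_\infty+\|f_0\|_\Lambda\le Ce^{-c/h}=o(\sigma_n).
$$
On the sphere $\|g\|_*=R\sigma_n$, (18) gives $\|g\|_\infty\to0$. The population objective at $f_0+g$ therefore exceeds that at $f_0$ by at least $cR^2\sigma_n^2-o(\sigma_n^2)$. By symmetrization and contraction, the sample increment differs from the population increment by at most $R\,O_p(\sigma_n^2)$, uniformly on the sphere. Convexity gives $\|\hat f_\tau-f^\circ\|_2=O_p(\sigma_n)=O_p(n^{-1/2}\log n)$. $\square$
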